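\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Phase retrieval of one-dimensional signals with a gap\\ by linear prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider complex-valued signals composed of $n+1$ spikes or B-splines at equidistant knots, where a block of consecutive coefficients of relative length at least $\vartheta>0$ vanishes. The position of this gap is unknown, and the other coefficients may all be non-zero. Suppose that these coefficients are normalized and have received an independent complex random perturbation of inverse polynomial size. We prove that, with high probability, the signal can then be reconstructed up to trivial ambiguities from $2n+1$ Fourier intensities with $n^{\mathcal O(1/\vartheta^2)}$ operations. Arbitrary data errors below a level $n^{-\mathcal O(1/\vartheta^2)}$ are tolerated and are amplified by at most $n^{\mathcal O(1)}$. The proof has two steps. First, we show that $\mathcal O(\vartheta^{-2}\log n)$ neighbouring zeros of the Fourier transform determine all further zeros by linear prediction. Second, we identify the signal among the resulting candidates.

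\section{Introduction}

Detectors in optics, electron microscopy, and X-ray diffraction record the modulus of a Fourier transform but not its phase. In one dimension, every zero of the transform can be reflected at the real line without changing the data \cite{Aku56,Wal63}. A signal with $n+1$ equidistant samples therefore shares its Fourier intensity with up to $2^{n-1}$ essentially different signals \cite{BP15}. Many side conditions are known to single out one of them, but a uniqueness theorem alone still leaves an exponential search.

Beinert and Plonka \cite{BP17} avoid this search for spike trains and splines with pairwise different knot differences. They compute the autocorrelation by Prony's method and then place the knots one at a time, each by a decision between two alternatives. Their hypothesis fails as soon as three knots are equidistant, and hence for every sampled extended object. It is natural to ask how little sparsity a sequential reconstruction really needs.

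\medskip\noindent
{\bf Contribution of this paper.}
We show that, for randomly perturbed signals on a grid, one gap of any fixed relative length is enough. We study the signals
\begin{equation}\label{spikes}
 f(t)=\sum_{j=0}^n c_j\,\delta(t-j)
\end{equation}
and
\begin{equation}\label{splines}
 f(t)=\sum_{j=0}^n c_j\,B_m(t-j),
\end{equation}
where $c=(c_j)\in\C^{n+1}$, and where $B_m$ is the B-spline with knots $0,\dots,m$. A \emph{gap} is an index set $J=\{a+1,\dots,b-1\}$ with $0\le a$ and $a+2\le b\le n$. Its \emph{length} is $\ell=b-a$. The signal \emph{has the gap} $J$ if $c_j=0$ for $j\in J$.

Let $\ell\ge\vartheta n$ and $\|c\|_2\le1$, and let the coefficients outside the gap be independent with densities bounded by $\sigma^{-2}$. This covers an arbitrary signal with a gap after a complex perturbation of size $\sigma$. Put $\kappa=2n/(\sigma p)$, where $p$ is the admitted probability of failure. Theorem~\ref{main} states that, for an absolute constant $K$, the signal \eqref{spikes} is recovered from $2n+1$ intensities by one polynomial root computation and $\kappa^{K/\vartheta^2}$ further operations. Data errors of size $\varepsilon\le\kappa^{-K/\vartheta^2}$ cause a reconstruction error of at most $\kappa^K\varepsilon$. Only $\mathcal O(1/\vartheta)$ of the coefficients have to be random. No masks or reference signals are used.

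As in \cite{BP17}, the reconstruction is a sequence of binary decisions, but these are now taken in the frequency domain. We show that every signal with the same gap whose transform vanishes at the zeros already found must almost vanish at the next zero. This distinguishes the next zero from its mirror image. Only the first $\mathcal O(\vartheta^{-2}\log\kappa)$ decisions have to be guessed. This part of the argument is deterministic, see Theorem~\ref{list}.

\medskip\noindent
{\bf Related work on phase retrieval with support information.}
The use of a gap goes back to Greenaway \cite{Gre77}. Crimmins and Fienup gave a counterexample to early uniqueness claims \cite{CF81} and proved generic uniqueness under a separation condition \cite{CF83}. For two intervals, this condition requires the gap to be longer than either of them, so that the cross-correlation of the two parts can be read off from the data. The direct reconstruction in \cite{LXD16} also starts from well-separated objects. For a short gap, the cross-correlation overlaps with both autocorrelations, and this approach is not available. Another tractable case arises if a dominant impulse makes the signal minimum phase \cite{HES16}.

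Jaganathan, Oymak, and Hassibi \cite{JOH17} proved that almost every discrete signal whose support is not an arithmetic progression is the unique sparsest solution. Generic uniqueness is therefore not our concern here. Their algorithmic guarantees hold for random supports with $\mathcal O(n^{1/2-\epsilon})$ elements, and with $\mathcal O(n^{1/4-\epsilon})$ elements in the presence of noise. For spikes off the grid, the methods in \cite{RCLV13,BP17,BKR19} work with the individual knot differences; for uniqueness results on unions of intervals, see \cite{XX26}. We are not aware of an earlier polynomial-time guarantee for dense signals with a single short gap.

Several of our tools have classical sources. A sequence with finitely many values and a spectral gap is determined by a finite piece through linear prediction; this idea is due to Szeg\H{o}, see \cite{Hel55,BSW18}. Our first step is a non-linear counterpart, in which the binary sequence is the choice of the zeros. The polynomial \eqref{cross} is the cross relation of blind channel identification \cite{XLTK95}, and the decision rule \eqref{score} has the form of Capon's estimator \cite{Cap69}. The linearization in Lemma~\ref{perturb} underlies Wilson's method for spectral factorization \cite{Wil69}. The random model is that of smoothed analysis \cite{ST04}.

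\medskip\noindent
{\bf Organization of this paper.}
Section~2 describes the solution set and introduces a quantitative regularity condition. Section~3 contains the two steps of the reconstruction and the main theorem for the signals \eqref{spikes}. Section~4 transfers it to the splines \eqref{splines}. Section~5 summarizes the algorithm and counts its operations.

\section{Ambiguities of the phase retrieval problem}

We write $\|G\|$ for the Euclidean norm of the coefficients of a polynomial. If $\deg G\le n$, we put
\[
 G^*(z):=z^n\,\overline{G(1/\bar z)},\qquad [G](z):=\frac{|G(z)|}{\max(1,|z|)^n}.
\]
Then $[G]\le\sqrt{n+1}\,\|G\|$ and $[G^*](z)=[G](1/\bar z)$. A polynomial $D$ of degree at most $2n$ is \emph{symmetric} if $z^{-n}D(z)$ is real on the unit circle.

For the signal \eqref{spikes}, let $F(z):=\sum_j c_jz^j$ and $P:=FF^*$. Then $|\widehat f(\omega)|^2=\e^{\I n\omega}P(\e^{-\I\omega})$. Our data are real numbers $y_k$ with
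\begin{equation}\label{data}
 \bigl|\,y_k-|\widehat f(hk)|^2\bigr|\le\varepsilon,\qquad h=\tfrac{2\pi}{2n+1},\quad k=-n,\dots,n.
\end{equation}
Trigonometric interpolation turns them into a symmetric polynomial $\widetilde P$, and Parseval's identity gives $\|\widetilde P-P\|\le\varepsilon$.

We call $G$ a \emph{factor} of $P$ if $GG^*=P$. The factors are the solutions of the phase retrieval problem, and the rotations $\e^{\I\varphi}F$ and $\e^{\I\varphi}F^*$ are the \emph{trivial} ones. If $P$ has $2n$ simple roots, they form $n$ pairs $\{\rho,1/\bar\rho\}$. Up to rotation, a factor is then given by choosing one root from each pair \cite{BP15}.

With respect to a gap $J$, every $G=\sum_{j=0}^n g_jz^j$ splits into
\begin{equation}\label{split}
 G=A+E+z^bB,\qquad A=\sum_{j\le a}g_jz^j,\quad E=\sum_{j\in J}g_jz^j.
\end{equation}
We write $\|G\|_J:=\|E\|$. For $G^*$ and the gap $n-J$, the role of $B$ is taken by $A^\sharp(z):=z^a\overline{A(1/\bar z)}$. If $E=0$, the reflection of a common root of $A$ and $B$ preserves the gap. The following condition excludes common roots, as well as multiple roots of $GG^*$, with a margin.

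\begin{Definition}
The polynomial $G$ is \emph{$\eta$-regular} for $J$ if $\|G\|\le2$ and if, on the closed unit disc,
\begin{equation}\label{reg}
 |G|+\min\{|z|,|G'|,|G^*|,|B|\}\ge\eta,\qquad
 |G^*|+\min\{|z|,|(G^*)'|,|G|,|A^\sharp|\}\ge\eta .
\end{equation}
\end{Definition}

Throughout, $C$ denotes positive absolute constants that may change at each occurrence. We assume $0<\eta\le1/(10n)$, so that constants and fixed powers of $n$ are bounded by $\eta^{-C}$. The left-hand sides of \eqref{reg} are Lipschitz continuous in $z$ and in $G$ with constant $Cn^3$.

\begin{Lemma}\label{roots}
Let $G$ be $\eta$-regular for $J$. Then $|G|\ge\eta/2$ on the unit circle, and $G$ has $n$ simple roots. Each root $\rho$ satisfies
\[
 \eta\le|\rho|\le\eta^{-1},\qquad \bigl||\rho|-1\bigr|\ge\eta^C,\qquad [G'](\rho)\ge\eta^3,\qquad [G^*](\rho)\ge\eta .
\]
Put $\alpha_G(\rho):=-\rho^bB(\rho)$ if $|\rho|<1$, and $\alpha_G(\rho):=A(\rho)$ if $|\rho|>1$. Then $|\alpha_G(\rho)|\ge\eta|\rho|^b$ in the first case, and $|\alpha_G(\rho)|\ge\eta|\rho|^a$ in the second. The coefficients $q_t$ of $G(z)/(z-\rho)$ are bounded by $2\sqrt{n+1}$ and fulfil
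\begin{equation}\label{quot}
 \bigl|q_t+\alpha_G(\rho)\,\rho^{-t-1}\bigr|\le\sqrt n\,\|G\|_J\qquad(a\le t<b).
\end{equation}
\end{Lemma}

\begin{proof}
On the unit circle we have $|G|=|G^*|$, which gives the first claim. Since $G^*(0)\neq0$, the degree of $G$ is $n$. For $|\rho|<1$, the bounds follow from the first inequality in \eqref{reg} at $z=\rho$ and from the Lipschitz continuity of $G$. For $|\rho|>1$, we use the second inequality at $z=1/\bar\rho$ together with $|G'(\rho)|=|\rho|^{n-2}|(G^*)'(1/\bar\rho)|$. Finally,
\[
 q_t=\sum_{j>t}g_j\rho^{j-t-1}=-\sum_{j\le t}g_j\rho^{j-t-1}.
\]
The claims on $q_t$ follow from the first sum if $|\rho|<1$, and from the second otherwise.
\end{proof}

Regular factors depend stably on the data.

\begin{Lemma}\label{perturb}
Let $G$ be $\eta$-regular, and let $P=GG^*$.
\begin{enumerate}
\item[\upshape(i)] There is a real-linear map $\mathcal L_G$ of norm at most $\eta^{-C}$ such that $\Psi=\mathcal L_GD$ solves $\Psi G^*+G\Psi^*=D$ for every symmetric $D$. It has the form
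\begin{equation}\label{lin}
 \mathcal L_GD=\nu\,G+\sum_{G(\rho)=0}\frac{D(\rho)}{P'(\rho)}\,\frac{G(z)}{z-\rho},\qquad |\nu|\le\eta^{-C}\|D\|.
\end{equation}
\item[\upshape(ii)] If $D$ is symmetric and $\|D\|\le\eta^C$ for a suitable $C$, then $P+D$ has a factor $\widetilde G$ with
$\|\widetilde G-G\|\le\eta^{-C}\|D\|$ and $\|\widetilde G-G-\mathcal L_GD\|\le\eta^{-C}\|D\|^2$.
\item[\upshape(iii)] Every factor $H$ of $P$ with $\|H-G\|\le\eta^2$ is a rotation of $G$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $\Psi_0$ be the sum in \eqref{lin}. Since $P'(\rho)=G'(\rho)G^*(\rho)$, Lemma~\ref{roots} gives $\|\Psi_0\|\le\eta^{-C}\|D\|$. The symmetric polynomial $D-\Psi_0G^*-G\Psi_0^*$ vanishes at the roots of $G$, and hence also at their reflections. It thus equals $2\nu P$ with real $\nu$. The bound for $\nu$ follows from $\|P\|\ge\eta^2/4$.

(ii) The map $\Psi\mapsto\mathcal L_G(D-\Psi\Psi^*)$ is a contraction of the ball with radius $2\|\mathcal L_G\|\,\|D\|$ around zero. Its fixed point yields $\widetilde G=G+\Psi$.

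(iii) Otherwise $H$ vanishes at $1/\bar\rho$ for some root $\rho$ of $G$. There we have $[G]\ge\eta$, and so $\|H-G\|\ge\eta/\sqrt{n+1}>\eta^2$.
\end{proof}

We now fix the random model.

\begin{Assumption}\label{model}
The signal has a gap $J$ of length $\ell$. The set $S\subset\{0,\dots,n\}\setminus J$ contains $0,a,b,n$, and neighbouring elements of $S$, apart from the pair $a,b$, have distance less than $\ell$. The coefficients $c_s$ with $s\in S$ are independent complex random variables whose densities in the plane are bounded by $\sigma^{-2}$, where $0<\sigma\le1$. The other coefficients outside $J$ are arbitrary and fixed.
\end{Assumption}

The set $S$ may consist of all indices outside the gap, or of only $\mathcal O(n/\ell)$ of them.

\begin{Proposition}\label{generic}
Under Assumption~\ref{model}, and for every $0<\eta<1$, the probability that $\|F\|\le1$ but $F$ is not $\eta$-regular for $J$ is at most $Cn^{12}\sigma^{-4}\eta^{1/4}$.
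\end{Proposition}

\begin{proof}
By symmetry, it suffices to treat the first inequality in \eqref{reg}. Put $\beta=\sqrt\eta$, and fix a maximal $\beta$-separated subset of the closed unit disc. It has at most $C\beta^{-2}$ points, and at most $C\beta^{-3/2}$ of them are within $\sqrt\beta$ of the circle. If $\|F\|\le1$, then $F$, $F^*$, $B$, and their first two derivatives are bounded by $n^3$ on the disc.

Suppose that the inequality fails at some point, and let $z$ be the nearest point of our set. We distinguish which term attains the minimum. If it is the first, then $|c_0|\le2n^3\beta$. If it is the second, Taylor's formula gives $|F(z)|\le3n^3\beta^2$. Using the density of $c_0$ and summing over $z$, we see that these events have probability at most $Cn^6\sigma^{-2}\beta^2$.

In the remaining cases, $|F(z)|$ and one of $|B(z)|$, $|F^*(z)|$ are at most $2n^3\beta$. The affine maps
\[
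 (c_0,c_b)\mapsto(F(z),B(z))\qquad\text{and}\qquad(c_0,c_n)\mapsto(F(z),\overline{F^*(z)})
\]
have the complex determinants $1$ and $1-|z|^{2n}$. For a fixed $z$ with $1-|z|\ge\sqrt\beta$, the probability is therefore at most $Cn^{12}\sigma^{-4}\beta^3$. For each other $z$, the condition on $F(z)$ alone gives $Cn^6\sigma^{-2}\beta^2$. Summation yields $Cn^{12}\sigma^{-4}\sqrt\beta$.
\end{proof}

\section{Phase retrieval for distributions with a gap in the support}

From now on, all gaps have length at least $\vartheta n$, where $0<\vartheta\le1$. We use the parameters
\begin{equation}\label{param}
 \Lambda:=\log(1/\eta),\qquad R:=C_0\Lambda/\vartheta^2,\qquad \lambda:=\e^{-R}=\eta^{C_0/\vartheta^2}.
\end{equation}
Here $C_0$ is a sufficiently large absolute constant. The constants $C$ do not depend on $C_0$, so that $\lambda$ is smaller than each of the finitely many powers $\eta^C$ that occur below.

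\subsection{First step: Recovery of the zeros by linear prediction}

We substitute $z=\e^{\I w/n}$ with $w=x+\I y$. The distance of $z$ from the point $1$ is measured by
\[
 r(z):=\min\{|w|:\e^{\I w/n}=z\}.
\]
Note that $r(z)=r(1/\bar z)$. We first record two estimates of Jensen and Carleson type, cf.\ \cite{Gar07}.

\begin{Lemma}\label{zeros}
Let $G$ be $\eta$-regular, and let $Z$ be the zero set of $g(w):=G(\e^{\I w/n})$. For $x\in\R$ and $t>0$, we have
\[
 \#\{\zeta\in Z:|\zeta-x|<t\}\le C(t+\Lambda),\qquad
 \sum_{\zeta\in Z,\ |\zeta-x|\ge t}\frac{|\im\zeta|}{|\zeta-x|^2}\le\frac{C\Lambda}{t}.
\]
\end{Lemma}

\begin{proof}
The first bound follows from Jensen's formula, since $|g(w)|\le2\sqrt{n+1}\,\e^{|y|}$ and $|g(x)|\ge\eta/2$.

For the second, it suffices to consider $\im\zeta>0$, since we can pass to $G^*$. We claim that $|g(x+\I s)|\ge\eta^C$ for some $s\in[t,2t]$. This is clear if $|g(x+\I t)|\ge\eta/4$. Otherwise $t\ge\eta^C$ by Lipschitz continuity, and \eqref{reg} gives $|g'(x+\I t)|\ge\eta^2/(2n)$. As $|g''|\le\eta^{-C}$ in the upper half-plane, the claim then holds for $s=t$ or for $s=t+\eta^C$ with suitable $C$.

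Put $w=x+\I s$. Dividing the bounded function $g$ by its Blaschke factors, we obtain
\[
 C\Lambda\ge\sum_{\im\zeta>0}\log\Bigl|\frac{w-\bar\zeta}{w-\zeta}\Bigr|
 \ge\sum_{\im\zeta>0}\frac{2s\im\zeta}{|w-\bar\zeta|^2}.
\]
For $|\zeta-x|\ge t$ we have $|w-\bar\zeta|\le3|\zeta-x|$, and the bound follows.
\end{proof}

The next lemma is the core of the method. The roots of $G$ lie more densely than a polynomial of degree $n-\ell$ can afford. Such a polynomial can therefore vanish at all roots in a disc only by being very small, and this remains true on the boundary of the disc.

\begin{Lemma}\label{key}
Let $G$ be $\eta$-regular, $\ell\ge\vartheta n$, and $R_1\ge R$. Let $W$ be a polynomial with $\deg W\le n-\ell$ and $\|W\|\le1$, and put $\langle W\rangle(z):=|W(z)|\max(1,|z|)^{\ell-n}$. If $\langle W\rangle(\rho)\le\lambda$ at all roots $\rho$ of $G$ with $r(\rho)<R_1$, then
\[
 \langle W\rangle(z)\le\eta^{-C}\e^{-\vartheta^2R/300}\qquad\text{whenever } r(z)\le R_1.
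\]
\end{Lemma}

\begin{proof}
Put $\gamma:=\ell/(2n)\in[\vartheta/2,1/2]$ and $u(w):=\log\langle W\rangle(\e^{\I w/n})$. In each of the two half-planes, $u$ is subharmonic and at most $C\Lambda$. We shall prove
\begin{equation}\label{realbound}
 u(x)\le C\Lambda-\vartheta^2R/150\qquad(-R_1\le x\le R_1).
\end{equation}
Seen from any point with $|w|\le R_1$, this interval has harmonic measure at least $1/2$. Hence \eqref{realbound} implies the lemma.

Each $x\in[-R_1,R_1]$ lies on the closed diameter of a disc of radius $R$ with real centre that is contained in $\{|w|<R_1\}$. After a translation, it is enough to prove \eqref{realbound} for $|x|\le R$, using the hypothesis only at the zeros $\zeta\in Z$ with $|\zeta|<R$.

\emph{Decay inside the disc.} Let $\Omega:=\C\setminus\{x\in\R:|x|\ge R\}$, and let $\mu(w):=\sqrt{R^2-w^2}$ be the branch on $\Omega$ with positive real part $M:=\re\mu$. In each half-plane, $M-|y|$ is harmonic, takes values in $[0,R]$, and has the boundary values $\sqrt{(R^2-x^2)_+}$. The meromorphic function
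\[
 Q(w):=\e^{\I\gamma w}\,\frac{W(\e^{\I w/n})}{G(\e^{\I w/n})}
\]
has the modulus $\e^{-\gamma|y|}\langle W\rangle/[G]$. By Lemma~\ref{roots}, it is bounded by $\eta^{-C}$ on $\R$, and its residues $b_\zeta$ at the poles $|\zeta|<R$ satisfy $|b_\zeta|\le\eta^{-C}\lambda\,\e^{-\gamma|\im\zeta|}$. We remove these poles by setting
\[
 T(w):=Q(w)\,\e^{\gamma\mu(w)}-\sum_{\zeta\in Z,\ |\zeta|<R}\frac{b_\zeta\,\e^{\gamma\mu(\zeta)}}{w-\zeta}.
\]
The sum has at most $CR$ terms, and $|\im\zeta|\ge\eta^C$. On $\R$, it is thus bounded by $\eta^{-C}R\lambda\e^{R/2}\le\eta^{-C}$. In particular, $|T|\le\eta^{-C}$ on both sides of the two slits.

Let $\mathcal B_+$ and $\mathcal B_-$ be the Blaschke products of the upper and the lower half-plane formed with the remaining poles, that is, with the $\zeta\in Z$ satisfying $|\zeta|\ge R$. They extend analytically across $\R$. The products $T\mathcal B_\pm$ are holomorphic in their half-planes. They are also bounded there, because $[G]$ divided by the modulus of the full Blaschke product is bounded away from zero, and only finitely many factors have been omitted. Let $\psi(w)\in[0,\pi]$ be the angle under which $[-R,R]$ is seen from $w$, and define
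\[
 \phi(w):=\log|\mathcal B_\pm(w)|-N\psi(w)\qquad(w\in\Omega,\ \pm y\ge0).
\]
This function is non-positive, and it is continuous across $(-R,R)$, where it equals $-N\pi$. At a point $x$ of this interval, its derivative with respect to $|y|$ on either side is at least
\[
 \frac{N}{R-x}+\frac{N}{R+x}-\sum_{\zeta\in Z,\ |\zeta|\ge R}\frac{2|\im\zeta|}{|\zeta-x|^2}.
\]
By Lemma~\ref{zeros} with $t=R-|x|$, this expression is non-negative for a suitable $N=C\Lambda$. Consequently, $\log|T|+\phi$ is subharmonic on all of $\Omega$. It is bounded above, and its boundary values on the slits are at most $C\Lambda$. The maximum principle, in which the single boundary point $\infty$ may be ignored for functions bounded above \cite{Ran95}, gives $\log|T|+\phi\le C\Lambda$. Hence $|T|\le\eta^{-C}$ on $(-R,R)$. Solving for $Q$, and then for $W$, we find
\[
 u(x)\le C\Lambda-\gamma\sqrt{(R^2-x^2)_+}\qquad(x\in\R).
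\]

\emph{Decay up to the end points.} The last bound extends to both half-planes as $u\le C\Lambda-\gamma(M-|y|)$. For the entire function $V(w):=\e^{-\I(1/2-\gamma)w}W(\e^{\I w/n})$, we have $\log|V|=u+(1/2-\gamma)|y|$, and therefore
\[
 \log|V(w)|\le C\Lambda+\tfrac12|y|-\gamma M(w)\qquad(w\in\C).
\]
We average this inequality over the circle of radius $d:=\vartheta^2R/100$ around a point $x_0\in[-R,R]$. On the half of the circle facing the origin, we have $|\re w|\le R$. There $\re(R^2-w^2)\ge0$ and $|R^2-w^2|\ge R|y|$, so that $M\ge\sqrt{R|y|/2}$. The mean of $M$ over the full circle is thus at least $\sqrt{Rd}/5$, while the mean of $|y|/2$ is $d/\pi$. By subharmonicity,
\[
 u(x_0)=\log|V(x_0)|\le C\Lambda+\frac d\pi-\frac{\vartheta}{10}\sqrt{Rd}\le C\Lambda-\frac{\vartheta^2R}{150}.
\]
This proves \eqref{realbound}.
\end{proof}

We can now formulate the decision rule. Let a symmetric polynomial with $n$ distinct root pairs be given, and let $J$ be a gap. We number the pairs by increasing value of $r$, and denote by $L$ the number of pairs with $r<R$. A \emph{seed} is a choice $\rho_1,\dots,\rho_L$ of one root from each of the first $L$ pairs. If $\rho_1,\dots,\rho_{k-1}$ have been chosen, we put
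\begin{equation}\label{score}
 \mathbf v(z):=\frac{(\bar z^{\,j})_{j\in\{0,\dots,n\}\setminus J}}{\max(1,|z|)^n},\qquad
 \mathbf M_k:=\mathbf I+\lambda^{-2}\sum_{j<k}\mathbf v(\rho_j)\mathbf v(\rho_j)^{\mathrm H},\qquad
 d_k(z)^2:=\mathbf v(z)^{\mathrm H}\mathbf M_k^{-1}\mathbf v(z).
\end{equation}
From the $k$th pair, we choose as $\rho_k$ the root with the smaller value of $d_k$, breaking ties in a fixed way. In this manner, each seed is extended to $n$ roots.

\begin{Theorem}\label{list}
Let $G$ be $\eta$-regular for a gap $J$ of length at least $\vartheta n$, and let $\|G\|_J\le\lambda/n$. Then the polynomial $GG^*$ has $L\le CR$, and the rule \eqref{score} extends the seed formed by the roots of $G$ to the set of all roots of $G$. In particular, a symmetric polynomial has, up to rotation, at most $\e^{CR}$ such factors for each gap.
\end{Theorem}

\begin{proof}
The bound for $L$ is contained in Lemma~\ref{zeros}. Let $k>L$, suppose that $\rho_1,\dots,\rho_{k-1}$ are roots of $G$, and let $\rho$ be the root of $G$ in the $k$th pair. By the Cauchy--Schwarz inequality, $d_k(z)$ is the maximum of $[H](z)$ over all polynomials $H$ with the gap $J$ that satisfy
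\begin{equation}\label{ellipse}
 \|H\|^2+\lambda^{-2}\sum_{j<k}[H](\rho_j)^2\le1 .
\end{equation}

For $H=G-E$ as in \eqref{split}, the left-hand side of \eqref{ellipse} is at most $5$, and $[H](1/\bar\rho)\ge\eta-\lambda\ge\eta/2$. Hence $d_k(1/\bar\rho)\ge\eta/5$.

Now let $H=A_H+z^bB_H$ be any polynomial with the gap $J$ that satisfies \eqref{ellipse}. We form
\begin{equation}\label{cross}
 W:=AB_H-BA_H .
\end{equation}
Its degree is at most $a+n-b=n-\ell$, and $\|W\|\le\eta^{-C}$. Moreover,
\[
 W=(G-E)B_H-BH,\qquad z^bW=AH-(G-E)A_H.
\]
We use the first identity inside and the second outside the unit circle. Together with Lemma~\ref{roots}, they show that at every root of $G$
\begin{equation}\label{compare}
 \eta\,[H]-(n+1)\lambda\le\langle W\rangle\le2\sqrt{n+1}\,[H]+(n+1)\lambda .
\end{equation}
Thus $\langle W\rangle(\rho_j)\le\eta^{-C}\lambda$ for $j<k$. Lemma~\ref{key}, applied to $\eta^CW$ with $R_1=r(\rho)$, yields $\langle W\rangle(\rho)\le\eta^{C_0/300-C}$. For large $C_0$, the left inequality in \eqref{compare} now gives $[H](\rho)\le\eta^2$. Therefore $d_k(\rho)\le\eta^2<\eta/5$, and the rule selects $\rho$.
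\end{proof}

\subsection{Second step: Unique signal recovery}

The first step produces a short list that contains the signal. It remains to show that, with high probability, no non-trivial regular factor has even approximately a gap of the same length. We first prove that such a gap would be destroyed at a definite rate by changing one of the random coefficients. If $c_s$ moves in the direction $v\in\{1,\I\}$, the derivative of $P=FF^*$ is
\[
 D_{s,v}:=v\,z^sF^*+\bar v\,z^{n-s}F .
\]

\begin{Lemma}\label{transversal}
Let $J$ and $S$ be as in Assumption~\ref{model}, and let $F$ have the gap $J$ and be $\eta$-regular for it. Let $G$ be a non-trivial factor of $FF^*$ that is $\eta$-regular for a gap $J'$ of length $\ell'\ge\ell$, with $\|G\|_{J'}\le\lambda$. Then there are $s\in S$ and $v\in\{1,\I\}$ with
\begin{equation}\label{rate}
 \|\mathcal L_GD_{s,v}\|_{J'}\ge\eta^C .
\end{equation}
\end{Lemma}

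\begin{proof}
Write $J'=\{a'+1,\dots,b'-1\}$, and let $\beta$ be the maximum of the left-hand side of \eqref{rate} over $s$ and $v$. Let $U$ be the set of common roots of $F$ and $G$. Since $G$ is non-trivial, $U$ contains some but not all roots of $F$. We define
\[
 \chi(k):=\sum_{\rho\in U}\frac{\alpha_G(\rho)}{F'(\rho)}\,\rho^{k-1}\qquad(k\in\mathbb Z),
\]
where $\alpha_G$ refers to $J'$. We have $D_{s,1}-\I D_{s,\I}=2z^sF^*$, and $F^*$ vanishes at the roots of $G$ outside $U$. Hence \eqref{lin} gives
\[
 \tfrac12\bigl(\mathcal L_GD_{s,1}-\I\,\mathcal L_GD_{s,\I}\bigr)=\nu\,G+\sum_{\rho\in U}\frac{\rho^s}{F'(\rho)}\,\frac{G(z)}{z-\rho},\qquad|\nu|\le\eta^{-C}.
\]
Comparing the coefficients of $z^t$ and using \eqref{quot}, we obtain
\begin{equation}\label{small}
 |\chi(s-t)|\le\eta^{-C}(\beta+\lambda)\qquad(s\in S,\ t\in J').
\end{equation}

Let $\rho$ be any root of $F$, and let $F(z)/(z-\rho)=\sum_{j=0}^{n-1}q_jz^j$. This polynomial vanishes at all other roots of $F$ and takes the value $F'(\rho)$ at $\rho$. For $t\in J'$, it follows that
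\begin{equation}\label{dual}
 \sum_{j=0}^{n-1}q_j\,\chi(j+1-t)=\begin{cases}\alpha_G(\rho)\,\rho^{-t},&\rho\in U,\\ 0,&\rho\notin U.\end{cases}
\end{equation}
Consider an argument $k=j+1-t$ in this sum. The block $J'+k$ contains $j+1\in\{1,\dots,n\}$. If it meets $S$, then \eqref{small} applies to $\chi(k)$. Otherwise it lies between two neighbouring elements of $S$ of distance at least $\ell'$. This happens only for $\ell'=\ell$ and $k=k_0:=a-a'$. Up to an error $\eta^{-C}(\beta+\lambda)$, the sum in \eqref{dual} is therefore $0$ if $\ell'>\ell$, and $q_{t+k_0-1}\chi(k_0)$ if $\ell'=\ell$.

We choose $t=b'-1$ if $|\rho|<1$, and $t=a'+1$ if $|\rho|>1$. By Lemma~\ref{roots}, the right-hand side of \eqref{dual} then has modulus at least $\eta^2$ for $\rho\in U$. If $\ell'=\ell$, the same lemma gives
\[
 |q_{t+k_0-1}|=|\alpha_F(\rho)\,\rho^{-t-k_0}|\ge\eta^2
\]
for every root of $F$, and a root outside $U$ shows that $|\chi(k_0)|\le\eta^{-C}(\beta+\lambda)$. In both cases, a root in $U$ now yields $\eta^2\le\eta^{-C}(\beta+\lambda)$. Since $C_0$ is large, this implies $\beta\ge\eta^C$.
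\end{proof}

A union bound over all $2^n$ factors would require exponentially accurate data. Theorem~\ref{list} allows us to take the union over the short list instead.

\begin{Proposition}\label{rare}
Let Assumption~\ref{model} hold with $\ell\ge\vartheta n$, and let $0<\tau\le\lambda/(2n)$. Let $\mathcal E(\tau)$ be the event that $\|F\|\le1$, that $F$ is $\eta$-regular for $J$, and that $FF^*$ has a non-trivial factor $G$ which is $2\eta$-regular for some gap $J'$ of length at least $\ell$ and satisfies $\|G\|_{J'}\le\tau$. Then $\mathcal E(\tau)$ has probability at most $\sigma^{-2}\e^{CR}\tau$.
\end{Proposition}

\begin{proof}
By Lemma~\ref{transversal}, the event is covered by at most $Cn^3$ events in which $J'$, $s$, and $v$ are fixed and \eqref{rate} holds. These sets are semialgebraic and hence measurable. We consider one of them and fix all real parameters except for the component $t\in[-1,1]$ of $c_s$ in the direction $v$. Let $F_t$ and $P_t=F_tF_t^*$ be the corresponding polynomials. Let $\mathcal T$ be the set of those $t$ for which the event occurs, and choose a factor $G_t$ with the stated properties for each $t\in\mathcal T$. By Fubini's theorem, it suffices to show that $\mathcal T$ has length at most $\e^{CR}\tau$.

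We cover $[-1,1]$ by at most $3\lambda^{-2}$ intervals of length $\lambda^2$. In an interval that meets $\mathcal T$, we fix a point $t_0\in\mathcal T$. For every $t\in\mathcal T$ in this interval, Lemma~\ref{perturb}(ii) provides a factor $H_t$ of $P_{t_0}$ with $\|H_t-G_t\|\le\eta^{-C}\lambda^2$. This factor is $\eta$-regular for $J'$, and $\|H_t\|_{J'}\le\lambda/n$. By Theorem~\ref{list}, the factors $H_t$ fall into at most $\e^{CR}$ classes modulo rotation.

Let $H_t$ and $H_{t'}$ belong to the same class. Since $P_{t'}-P_t=(t'-t)D_{s,v}+(t'-t)^2z^n$, Lemma~\ref{perturb}(ii) provides a factor $\widetilde G$ of $P_{t'}$ with
\[
 \|\widetilde G-G_t-(t'-t)\,\mathcal L_{G_t}D_{s,v}\|\le\eta^{-C}|t'-t|^2 .
\]
It lies within $\eta^{-C}\lambda^2$ of a rotation of $G_{t'}$. By Lemma~\ref{perturb}(iii), it is itself such a rotation, and so $\|\widetilde G\|_{J'}\le\tau$. Restricting the last inequality to $J'$ and using \eqref{rate}, we get
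\[
 \eta^C|t'-t|\le2\tau+\eta^{-C}\lambda^2\,|t'-t|.
\]
Hence $|t'-t|\le\eta^{-C}\tau$. Summing over the classes and the intervals, we find that $\mathcal T$ has length at most $3\lambda^{-2}\e^{CR}\eta^{-C}\tau\le\e^{CR}\tau$.
\end{proof}

The reconstruction now proceeds as follows; the details are listed in Algorithm~\ref{alg}. We run through all gaps in order of decreasing length, extend each seed by the rule \eqref{score}, and accept the first factor that is regular and almost vanishes on the gap. Operations are counted in real arithmetic.

\begin{Theorem}\label{main}
There is an absolute constant $K$ with the following property. Let $f$ be a signal of the form \eqref{spikes} that satisfies Assumption~\ref{model} with $\ell\ge\vartheta n$. Let $0<p\le1$ and $\kappa:=2n/(\sigma p)$. Outside an event of probability at most $p$, the following holds whenever $\|c\|_2\le1$. For all data \eqref{data} with $0\le\varepsilon\le\kappa^{-K/\vartheta^2}$, Algorithm~\ref{alg} returns a polynomial $\widetilde G$ with
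\[
 \min_{\varphi\in\R}\,\min\bigl\{\|\widetilde G-\e^{\I\varphi}F\|,\ \|\widetilde G-\e^{\I\varphi}F^*\|\bigr\}\le\kappa^K\varepsilon .
\]
It needs the roots of one polynomial of degree $2n$ and at most $\kappa^{K/\vartheta^2}$ further operations. Neither $J$ nor $S$ is part of its input.
\end{Theorem}

\begin{proof}
We put $\eta:=\kappa^{-C_1}$, where the absolute constant $C_1$ is so large that $\eta\le1/(10n)$ and that the bound of Proposition~\ref{generic} for $8\eta$ is at most $p/2$. Next, we put $\tau:=\eta^{C_2/\vartheta^2}$, where the absolute constant $C_2$ is so large that $2\tau\le\lambda/(2n)$ and that $\mathcal E(2\tau)$ has probability at most $p/2$. Excluding these two events, we may assume that $F$ is $8\eta$-regular for $J$ and that $\mathcal E(2\tau)$ does not occur. For large $K$, Lemma~\ref{perturb}(ii) applies to $D=\pm(\widetilde P-P)$ and moves a regular factor by at most $\eta^{-C}\varepsilon\le\tau$.

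In particular, $\widetilde P$ has a factor $\widetilde F$ within $\tau$ of $F$. It is $7\eta$-regular for $J$, and $\|\widetilde F\|_J\le\tau$. By Theorem~\ref{list}, a rotation of $\widetilde F$ is among the candidates for the gap $J$, and it passes the test in step~4 of the algorithm. The algorithm therefore stops at a gap $J'$ of length at least $\ell$. Its output $\widetilde G$ is a factor of $\widetilde P$ that is $3\eta$-regular for $J'$, with $\|\widetilde G\|_{J'}\le\tau$.

Applying Lemma~\ref{perturb}(ii) to $\widetilde G$, we obtain a factor $G$ of $P$ with $\|G-\widetilde G\|\le\eta^{-C}\varepsilon$. It is $2\eta$-regular for $J'$, and $\|G\|_{J'}\le2\tau$. Since $\mathcal E(2\tau)$ does not occur, $G$ is trivial. This proves the error bound. The operations are counted in Section~5.
\end{proof}

\begin{Corollary}
In the setting of Theorem~\ref{main}, let $\sigma$ and $p$ be bounded below by a fixed negative power of $n$. For every fixed $\vartheta>0$, the signal is then recovered in polynomial time from data of inverse polynomial accuracy. If only $\ell/\sqrt{n\log n}\to\infty$, the choice $\vartheta=\ell/n$ still leads to $2^{o(n)}$ operations.
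\end{Corollary}

\begin{Remark}
1. Some genericity is indispensable. If the two parts $A$ and $B$ of $F$ have common roots off the unit circle, reflecting these roots produces further solutions with the same gap.

2. The support may be irregular. If it has a unique longest gap, of length at least $\vartheta n$, we can take the support itself as $S$. Theorem~\ref{main} then applies to random coefficients on this unknown support, however many knot differences coincide.

3. Assumption~\ref{model} requires densities in the complex plane. Real signals are covered only by the deterministic Theorem~\ref{list}. Knots off the grid are not treated here, and we do not know whether the exponent $\vartheta^{-2}$ is optimal.
\end{Remark}

\section{Retrieval of spline functions with equidistant knots}

A spline \eqref{splines} with a gap of length $\ell>m$ vanishes on the interval $(a+m,b)$. Conversely, since B-splines are locally linearly independent, a spline that vanishes on this interval has the gap $J$. We obtain the following counterpart of Theorem~\ref{main}.

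\begin{Theorem}
Let $f$ be a spline \eqref{splines} of order $m\ge1$ whose coefficients satisfy Assumption~\ref{model} with $\ell\ge\vartheta n$, and let $p$, $\kappa$, and $K$ be as in Theorem~\ref{main}. Outside an event of probability at most $p$, the following holds whenever $\|c\|_2\le1$. From all data \eqref{data} with $(\pi/2)^{2m}\varepsilon\le\kappa^{-K/\vartheta^2}$, Algorithm~\ref{alg} computes a spline that agrees, up to rotation, with $f$ or with $\overline{f(n+m-\cdot)}$ within an $L^2$-error of $(\pi/2)^{2m}\kappa^K\varepsilon$. Apart from the rescaling of the data, the cost is that of Theorem~\ref{main}.
\end{Theorem}

\begin{proof}
We have $\widehat f(\omega)=\widehat B_m(\omega)F(\e^{-\I\omega})$, where
\[
 |\widehat B_m(\omega)|=\Bigl|\frac{\sin(\omega/2)}{\omega/2}\Bigr|^m\ge\Bigl(\frac2\pi\Bigr)^m\qquad(|\omega|\le\pi).
\]
The numbers $y_k/|\widehat B_m(hk)|^2$ are thus data for the signal \eqref{spikes} with errors at most $(\pi/2)^{2m}\varepsilon$, and Theorem~\ref{main} applies. Since $B_m$ is symmetric, $F^*$ corresponds to $\overline{f(n+m-\cdot)}$. The translates of $B_m$ are non-negative, sum to one, and have integral one. Hence the $L^2$-norm of a spline is at most the Euclidean norm of its coefficients.
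\end{proof}

\section{The reconstruction algorithm}

We finally collect the steps of the reconstruction.

\begin{Algorithm}[Phase retrieval]\label{alg}
\emph{Input:} data $y_{-n},\dots,y_n$ as in \eqref{data}, order $m\ge0$, and parameters $\vartheta$, $\sigma$, $p$. The numbers $\eta$ and $\tau$ are chosen as in the proof of Theorem~\ref{main}, and $R$ and $\lambda$ as in \eqref{param}.
\begin{enumerate}
\item If $m>0$, divide $y_k$ by $|\widehat B_m(hk)|^2$. Compute $\widetilde P$ by a discrete Fourier transform.
\item Compute the roots of $\widetilde P$, arrange them in pairs $\{\rho,1/\bar\rho\}$, and sort the pairs by $r(\rho)$. Let $L$ be the number of pairs with $r(\rho)<R$.
\item Run through all gaps $J'$ of length at least $\vartheta n$ in order of decreasing length, and for each gap through all $2^L$ seeds. Extend the seed to $\rho_1,\dots,\rho_n$ by the rule \eqref{score}. Scale $\prod_j(z-\rho_j)$ to a polynomial $\widetilde G$ such that $\|\widetilde G\|^2$ is the central coefficient of $\widetilde P$, and apply step~4.
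\item Stop if $\|\widetilde G\|_{J'}\le\tau$ and if both left-hand sides of \eqref{reg} for $\widetilde G$ and $J'$ are at least $4\eta$ on a fixed grid in the closed unit disc. The grid is so fine that these functions differ by at most $\eta$ from their values at the nearest grid point.
\end{enumerate}
\emph{Output:} the coefficients of $\widetilde G$, which define the signal \eqref{spikes} for $m=0$ and the spline \eqref{splines} for $m>0$.
\end{Algorithm}

In the situation of Theorem~\ref{main}, the polynomial $\widetilde P$ has a regular factor. Step~2 is therefore well defined, every candidate in step~3 is a factor of $\widetilde P$ of norm at most $2$, and $L\le CR$. Every $4\eta$-regular candidate passes the grid test, and every candidate that passes is $3\eta$-regular. The grid needs at most $\eta^{-C}$ points. There are at most $n^2$ gaps, and one seed is extended with $\mathcal O(n^4)$ operations. The total cost is thus at most $2^L\eta^{-C}\le\e^{CR}\le\kappa^{K/\vartheta^2}$, as claimed.

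The roots in step~2 need not be exact. They can be approximated to $q$ bits in time polynomial in $n$ and $q$ \cite{Pan02}. The computed roots inside the unit circle and their reflections are the exact roots of a nearby symmetric polynomial, so that this error can be counted as part of $\varepsilon$. We have not optimized the absolute constants and make no claim about the practical running time.

\end{document}
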